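\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\bP}{\mathbf P}

\title{A phase exchange bound for the GenEO coarse spaces\\ of mixed elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The GenEO method of Nataf and Tournier for saddle point problems builds two coarse spaces from two local eigenvalue problems. We ask whether, in mixed elasticity, displacement eigenvalue problems control the size of the pressure coarse space. In two dimensions they do. For $\tau,\tau^*\ge1$, the number of pressure eigenvalues above a constant times $\tau\tau^*$ is at most the number of displacement eigenvalues above $\tau$ for the shear modulus $\mu$, plus the number above $\tau^*$ for the modulus $1/\mu$, plus two for each hole of the subdomain and each point contact between soft regions. We prove this for the Dirichlet problem with Taylor--Hood elements on a once refined shape regular mesh, under a compatibility condition on the two partitions of unity. The Lam\'e coefficients take arbitrary positive values on the unrefined triangles and do not enter the constant. The count is sharp up to an additive constant, and the proof gives a pressure coarse space that needs no Schur complement eigenvalue problem. In three dimensions the bound fails: there are two-material structures for which both displacement problems select at most $12$ vectors, while the pressure problem has arbitrarily many arbitrarily large eigenvalues.
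\end{abstract}

\section{Introduction}

Nearly incompressible solids and viscous fluids are usually computed in mixed form, and large simulations call for parallel solvers that tolerate strong heterogeneities.

Spectral coarse spaces such as GenEO \cite{GenEO,DJN} give domain decomposition (DD) methods with a prescribed condition number. The difficulty of the problem then shows in the dimension of the coarse space. For scalar diffusion, this dimension is related to the number of highly conducting inclusions \cite{GE}. For Stokes flow, adaptive coarse spaces have been built through the stream function \cite{EGLW} and within BDDC \cite{BKL}. Nataf and Tournier \cite{NT} extended GenEO to matrices
\begin{equation}\label{eq:saddle}
\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}.
\end{equation}
In each subdomain they solve a primal eigenvalue problem for $A$ and a dual one made of local Schur complements. The dual problem takes about $60\%$ of the setup time in their weak scaling test. They give no estimate of the number of vectors it selects, and we know of none since.

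Estimates of the pressure Schur complement itself are available for a fixed interface between two fluids \cite{OR}, in terms of weighted Poincar\'e and Korn constants for a variable viscosity \cite{RSG}, and in terms of a Hardy constant for a constant viscosity in domains with narrow gaps \cite{XXG}. Their constants depend on the medium, and they do not count the exceptional modes.

We ask whether the two coarse spaces of \cite{NT} are independent of each other in elasticity. In two dimensions they are not, provided the composite is considered together with its \emph{exchanged medium}, whose shear modulus is $1/\mu$. For a steel-rubber structure this amounts to swapping the shear moduli of the two materials. Let $n_A$, $n_A^*$ and $n_S$ be the numbers of eigenvalues above a given threshold in the primal problem, in the primal problem of the exchanged medium and in the dual problem. Under Assumptions~\ref{as:mesh} and~\ref{as:pou} on the mesh and the partitions of unity, we prove for the Dirichlet problem that
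\[
n_S(\mathrm{const}\cdot\tau\tau^*)\le n_A(\tau)+n_A^*(\tau^*)+2\kappa\qquad(\tau,\tau^*\ge1),
\]
where $\kappa$ counts holes and point contacts. The constant depends neither on the geometry and contrast of the materials, nor on their compressibility, nor on the mesh size. In three dimensions no such estimate holds.

The exchange $\mu\mapsto1/\mu$ comes from the theory of planar composites. It is due to Keller \cite{Keller} for conductivity and to Berdichevskii for incompressible elasticity, see \cite{HMM}. The planar relation between the Korn and inf-sup constants \cite{HP} is of the same nature. These results concern continuous problems and involve no partition of unity. Our discrete argument borrows Maxwell's reciprocal figures \cite{Maxwell}, macroelements \cite{Stenberg}, quasi-monotone paths \cite{DSW} and superapproximation \cite{NS}. Our examples are variants of the classical domains with rooms and passages.

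In \S~\ref{sec:A} we recall the primal problem and introduce its exchanged version. The two dimensional estimate is proved in \S~\ref{sec:S}. In \S~\ref{sec:recap} it is turned into a construction of the pressure coarse space. Sharpness in two dimensions and failure in three are proved in \S~\ref{sec:ex}.

\section{Coarse space for matrix $A$}\label{sec:A}

Let $\Omega\subset\R^d$, $d=2,3$, be a polygon or polyhedron with a conforming shape regular simplicial mesh $\T_h$. Displacements are continuous, piecewise quadratic and zero on $\partial\Omega$. Pressures are continuous and piecewise affine. The corresponding nodal interpolation operators are $I_h$ and $J_h$. The blocks $A$, $B$, $C$ of \eqref{eq:saddle} are the matrices of
\[
\int_\Omega2\mu\,\eps(u):\eps(v),\qquad-\int_\Omega q\Div u,\qquad\int_\Omega\frac1\lambda\,p\,q ,
\]
where $\eps$ is the symmetric gradient. The coefficients $0<\mu<\infty$ and $0<\lambda\le\infty$ are constant on each element.

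The overlapping subdomains $\Omega_j$, $1\le j\le N$, are unions of elements, and $R_j$ is the restriction to the displacement unknowns of $\overline\Omega_j$. The diagonal partition of unity matrix $D_j$ holds the nodal values of a continuous piecewise affine function $\chi_j:\Omega\to[0,1]$ that vanishes outside $\Omega_j$.

We fix a subdomain $\Omega_i$ and set $\chi:=\chi_i$ and $g:=|\nabla\chi|$. Both $g$ and the element diameter $h$ are constant on each element. Integrals are over $\Omega_i$ unless stated otherwise. We write $\|\cdot\|_K$ for the norm of $L^2(K)$ and $\|f\|_\mu^2:=\int\mu|f|^2$, and likewise for the weights $1/\mu$ and $1/\lambda$. Up to \S~\ref{sec:recap}, the constants hidden in $\lesssim$ depend only on shape regularity and on the number $c_\chi$ of Assumption~\ref{as:pou}. For instance, $hg\lesssim1$.

Let $\U^*$ be the space of all continuous piecewise quadratic vector fields on $\Omega_i$. Let $\U$ be the subspace of those that vanish on $\partial\Omega_i\cap\partial\Omega$, and $\U^0$ the subspace of those that vanish on $\partial\Omega_i$. With $A_i^{Neu}$ the local Neumann matrix, the primal eigenvalue problem is
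\[
D_iR_iAR_i^TD_i\,V=\omega\,A_i^{Neu}\,V .
\]
It compares the quadratic forms
\begin{equation}\label{eq:primal}
\boxed{\ \|\eps(I_h(\chi v))\|_\mu^2\quad\text{and}\quad\|\eps(v)\|_\mu^2,\qquad v\in\U .\ }
\end{equation}
The problem for the exchanged medium compares
\begin{equation}\label{eq:exch}
\boxed{\ \|\eps(I_h(\chi u))\|_{1/\mu}^2\quad\text{and}\quad\|\eps(u)\|_{1/\mu}^2,\qquad u\in\U^* .\ }
\end{equation}
Thus a clamped boundary becomes a free one, and $\U^*=\U$ for an interior subdomain.

Two positive semidefinite quadratic forms $X$ and $Y$ have a common orthogonal basis. A basis vector is \emph{selected} at threshold $\tau$ if $X(v)>\tau Y(v)$, which includes the infinite eigenvalues. The number of selected vectors is the positive index of $X-\tau Y$. It is therefore at most $n$ if $X\le\tau Y$ on a subspace of codimension $n$. It is at least $n$ if $X-\tau Y$ is positive definite on a subspace of dimension $n$. We denote this number by $n_A(\tau)$ for \eqref{eq:primal} and by $n_A^*(\tau)$ for \eqref{eq:exch}.

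For $K\in\T_h$, let $r$ be the $L^2(K)$ projection of $v$ on the rigid motions. Korn's inequality gives
\begin{equation}\label{eq:kornK}
\|v-r\|_K\lesssim h\|\eps(v)\|_K,\qquad\|r\|_K\le\|v\|_K .
\end{equation}

\begin{lemma}\label{lem:primal}
For all $v\in\U^*$ and all elements $K$ of $\Omega_i$,
\[
\|gv\|_K\lesssim\|\eps(I_h(\chi v))\|_K+\|\eps(v)\|_K,\qquad
\|\eps(I_h(\chi v))\|_K\lesssim\|gv\|_K+\|\eps(v)\|_K .
\]
\end{lemma}
\begin{proof}
Since $\chi r$ is quadratic, $I_h(\chi v)=\chi r+I_h(\chi(v-r))$ on $K$. By the inverse inequality and \eqref{eq:kornK}, the gradient of the last term has norm $\lesssim\|\eps(v)\|_K$. So has $g(v-r)$. Finally, $\eps(\chi r)$ is the symmetric part of $r\otimes\nabla\chi$, whose pointwise norm lies between $g|r|/\sqrt2$ and $g|r|$.
\end{proof}

Let $\tau,\tau^*\ge1$. Let $v$ and $u$ be combinations of unselected vectors of \eqref{eq:primal} at threshold $\tau$ and of \eqref{eq:exch} at threshold $\tau^*$, respectively. The lemma gives
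\begin{equation}\label{eq:unselected}
\|gv\|_\mu\lesssim\sqrt\tau\,\|\eps(v)\|_\mu,\qquad
\|gu\|_{1/\mu}\lesssim\sqrt{\tau^*}\,\|\eps(u)\|_{1/\mu}.
\end{equation}

\section{Coarse space for the Schur complement}\label{sec:S}

\subsection{The dual eigenvalue problem}

Let $\tilde\Omega_j$ be $\Omega_j$ enlarged by one layer of elements, and let $\tilde R_j$ be the restriction to the pressure unknowns of its closure. Let $\tilde C_j$ be the mass matrix with weight $1/\lambda$ on $\tilde\Omega_j$, and $\tilde B_j:=\tilde R_jBR_j^T$. Each $\tilde\Omega_j$ meets at most $k_0$ of the enlarged subdomains, itself included. As in \cite{NT}, we set
\[
\tilde S_j:=\tilde C_j+\tilde B_j(R_jAR_j^T)^{-1}\tilde B_j^T,\qquad
S_1:=\sum_{j=1}^N\tilde R_j^T\tilde S_j\tilde R_j .
\]
If $\bP$ is the vector of a pressure $p$ on $\tilde\Omega_j$, then
\begin{equation}\label{eq:Sj}
(\tilde S_j\bP,\bP)=\int_{\tilde\Omega_j}\frac{p^2}\lambda+
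\max_{0\ne v\in\operatorname{Im}R_j^T}\frac{\big(\int_{\tilde\Omega_j}p\Div v\big)^2}{\int_{\tilde\Omega_j}2\mu|\eps(v)|^2}\,.
\end{equation}
The diagonal matrices $\tilde D_j$ satisfy $\sum_j\tilde R_j^T\tilde D_j\tilde R_j=I$. The dual eigenvalue problem of \cite{NT} is
\begin{equation}\label{eq:dual}
\boxed{\ \tilde D_i\tilde R_iS_1\tilde R_i^T\tilde D_i\,\bP=\omega\,\tilde S_i\,\bP ,\ }
\end{equation}
and $n_S(\theta)$ is the number of vectors it selects at threshold $\theta$.

\begin{assumption}[mesh]\label{as:mesh}
The dimension is $d=2$. The mesh $\T_h$ is obtained from a triangulation $\T$ by cutting each triangle into four at the midpoints of its edges. The modulus $\mu$ has a constant value $\mu_T$ on each $T\in\T$. The subdomain $\Omega_i$ is a connected Lipschitz polygon made of triangles of $\T$.
\end{assumption}

\begin{assumption}[compatible partitions of unity]\label{as:pou}
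The matrix $\tilde D_i$ holds the nodal values of a function $\tilde\chi\in W^{2,\infty}(\Omega)$ that vanishes outside $\Omega_i$ and satisfies, almost everywhere,
\[
|\tilde\chi|\le c_\chi,\qquad|\nabla\tilde\chi|\le c_\chi\,g,\qquad|\nabla^2\tilde\chi|\le c_\chi\,g^2 .
\]
\end{assumption}

\begin{remark}\label{rem:pou}
For a small overlap, the same function $\chi$ may define both $D_i$ and $\tilde D_i$. Suppose that the vertex values of $\chi$ lie in a fixed finite set, as they do when they are computed from a bounded number of element layers. On each element, either $g=0$ or $hg$ is bounded below. We can then take for $\tilde\chi$ the $C^1$ Argyris function with the vertex values of $\chi$ and with all derivative degrees of freedom equal to zero.

For an overlap of any width $\delta$, it is enough that $\nabla^k\tilde\chi=O(\delta^{-k})$ for $k\le2$ and that $\delta g$ be bounded below wherever $\tilde\chi$ varies. For boxes, on a mesh that resolves the overlap, take for $\chi$ the interpolant of a product of trapezoidal profiles $f(x_l)$, and for $\tilde\chi$ the product of the $\phi(f(x_l))$. Here $\phi$ is smooth, $\phi=0$ on $[0,1/4]$ and $\phi(s)+\phi(1-s)=1$.
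\end{remark}

We now define the topological term. Fix $\rho\ge1$, and let $z\in\overline\Omega_i$ be a vertex of $\T$. Among the triangles of $\T$ in $\Omega_i$ that contain $z$, mark as few as possible so that the following holds. Each such triangle $T$ is joined to a marked one by a path of consecutive triangles of $\Omega_i$ around $z$ on which $\mu\le\rho\mu_T$. Let $m_z\ge1$ be the number of marks, let $b$ be the number of holes of $\Omega_i$, and set
\[
\kappa:=b+\sum_z(m_z-1).
\]
The equality $m_z=1$ expresses the quasi-monotonicity \cite{DSW} of $1/\mu$ around $z$. For two materials and $\rho=1$, it holds unless the soft material occupies several separate sectors at $z$, which we call a point contact.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:mesh} and~\ref{as:pou} hold. There is $c\ge1$, depending only on shape regularity and on $c_\chi$, such that for all $\tau,\tau^*\ge1$,
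\begin{equation}\label{eq:main}
\boxed{\ n_S(\theta)\le n_A(\tau)+n_A^*(\tau^*)+2\kappa,\qquad\theta:=c\,k_0\,\rho\,\tau\tau^* .\ }
\end{equation}
More precisely, there are $n_A(\tau)+n_A^*(\tau^*)+2\kappa$ linear forms on whose common kernel
\begin{equation}\label{eq:local}
(S_1\tilde R_i^T\tilde D_i\bP,\tilde R_i^T\tilde D_i\bP)\le\theta\,(\tilde S_i\bP,\bP).
\end{equation}
These forms depend neither on $\lambda$ nor on any data outside $\overline\Omega_i$.
\end{theorem}

\subsection{A displacement conjugate to the pressure}

For $p\in L^2(\Omega_i)$ we set
\[
s(p):=\max_{0\ne v\in\U^0}\frac{\int p\Div v}{\|\eps(v)\|_\mu}\le\sqrt2\,\|p\|_{1/\mu}.
\]
Since $\U^0\subset\operatorname{Im}R_i^T$, formula \eqref{eq:Sj} gives
\begin{equation}\label{eq:lower}
(\tilde S_i\bP,\bP)\ge\|p\|_{1/\lambda}^2+\tfrac12s(p)^2 .
\end{equation}
We use the convention $(\nabla w)_{kl}=\partial_lw_k$, and $x^\perp$ is the vector $x$ rotated by $\pi/2$.

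The next lemma imitates the following continuous fact. If a stress $\sigma$ satisfies $\Div\sigma=\nabla p$ on a simply connected plane domain, then $pI-\sigma$ is the cofactor matrix of a gradient $\nabla w$. Hence $|\nabla w-pI|=|\sigma|$ at every point.

\begin{lemma}\label{lem:conj}
Let Assumption~\ref{as:mesh} hold. There are $2\kappa$ linear forms on the discrete pressures of $\Omega_i$ and a linear map $p\mapsto w\in\U^*$ such that, whenever the forms vanish at $p$,
\begin{equation}\label{eq:conj}
\|\nabla w-pI\|_{1/\mu}\lesssim\sqrt\rho\;s(p).
\end{equation}
\end{lemma}

\begin{proof}
Unless stated otherwise, triangles, edges and vertices are those of $\T$ in $\overline\Omega_i$. Sums over $e$ run over the interior edges. Let $p_T$ be the mean of $p$ on $T$, and let $\bar p$ be the function equal to $p_T$ on each $T$. For $e=T\cap T'$, let $x_e$ be the midpoint, $n_{T,e}$ the unit normal pointing out of $T$, and $\mu_e:=\max(\mu_T,\mu_{T'})$.

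\medskip\noindent\textbf{Reduction to piecewise constants.}
Three edges of $\T_h$ are interior to $T$. Their quadratic bubbles, multiplied by constant vectors, span a space of fields that vanish on $\partial T$. Suppose that $\int_Tp\Div v=0$ on this space. Integration by parts shows that $\nabla p$ takes opposite values on the central element and on each corner element. Tangential derivatives are continuous, so they vanish on all three edges. Hence $\nabla p=0$ on the central element, and then on all of $T$.

We use finite dimension on a reference triangle and the change of variables $v(F\hat x+x_0)=F\hat v(\hat x)$, which preserves the divergence. For every $p$, this gives a field $v_T$ of the above space with
\[
\int_Tp\Div v_T=\|p-\bar p\|_T^2,\qquad\|\nabla v_T\|_T\lesssim\|p-\bar p\|_T .
\]
Testing with $\sum_T\mu_T^{-1}v_T\in\U^0$, we get
\begin{equation}\label{eq:mean}
\|p-\bar p\|_{1/\mu}\lesssim s(p),\qquad\text{and therefore}\qquad s(\bar p)\lesssim s(p).
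\end{equation}

\medskip\noindent\textbf{Pressure jumps.}
Let $\varphi_e$ be the quadratic edge bubble on $\T$ with $\varphi_e(x_e)=1$, and let
\[
v:=\sum_e\mu_e^{-1}|e|\,(p_T-p_{T'})\,\varphi_e\,n_{T,e}\in\U^0,\qquad
\Gamma:=\sum_e\mu_e^{-1}|e|^2(p_T-p_{T'})^2 .
\]
Then $\int\bar p\Div v=\frac23\Gamma$ and $\|\eps(v)\|_\mu^2\lesssim\Gamma$. By \eqref{eq:mean},
\begin{equation}\label{eq:jumps}
\Gamma\lesssim s(p)^2 .
\end{equation}

\medskip\noindent\textbf{A truss in equilibrium.}
Let $\U^1\subset\U^0$ consist of the fields that are affine on each $T$. For $v\in\U^1$, the elongation of an edge with unit tangent $t$ is $\ell_e(v):=|e|\,t\cdot\partial_tv$. It vanishes on boundary edges. The three elongations of a triangle determine its strain, so that
\begin{equation}\label{eq:truss}
\|\eps(v)\|_\mu^2\lesssim\sum_e\mu_e\,\ell_e(v)^2 .
\end{equation}
There is thus a unique $v_p\in\U^1$ whose bar forces $f_e:=\mu_e\ell_e(v_p)$ satisfy
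\begin{equation}\label{eq:forces}
\sum_ef_e\,\ell_e(v)=\int\bar p\Div v\qquad\forall v\in\U^1 .
\end{equation}
Taking $v=v_p$ and using \eqref{eq:truss} and \eqref{eq:mean}, we find
\begin{equation}\label{eq:fbound}
\sum_e\mu_e^{-1}f_e^2\lesssim s(p)^2 .
\end{equation}

Let $c_T$ be the circumcenter of $T$. Then $x_e-c_T=d_{T,e}\,n_{T,e}$ for a real number $d_{T,e}$. With $t$ the counterclockwise tangent of $\partial T$, the outer normal is $-t^\perp=-\partial_t(x-c_T)^\perp$. Hence, for affine $v$,
\[
\int_T\Div v=\int_{\partial T}\partial_tv\cdot(x-c_T)^\perp=\sum_{e\subset\partial T}d_{T,e}\,\ell_e(v).
\]
Set $\sigma_e:=p_Td_{T,e}+p_{T'}d_{T',e}-f_e$. By \eqref{eq:forces}, $\sum_e\sigma_e\ell_e(v)=0$ for all $v\in\U^1$. We take for $v$ the hat function of an interior vertex $z$ times a constant vector, and obtain
\begin{equation}\label{eq:equil}
\sum_{e\ni z}\sigma_e\,t_{z,e}=0 ,
\end{equation}
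where $t_{z,e}$ is the unit vector leaving $z$ along $e$.

\medskip\noindent\textbf{The reciprocal figure.}
We look for points $y_T\in\R^2$ such that
\begin{equation}\label{eq:recip}
y_{T'}-y_T=\sigma_e\,n_{T,e}\qquad\text{for all }e=T\cap T' .
\end{equation}
The triangles and the interior edges form a connected plane graph. We set $y_T=0$ on one triangle and define the other points by \eqref{eq:recip} along a spanning tree. Then \eqref{eq:recip} holds on all edges as soon as the increments sum to zero on a basis of cycles.

On the counterclockwise cycle around an interior vertex $z$, the increments are $\sigma_et_{z,e}^\perp$, and they sum to zero by \eqref{eq:equil}. These cycles bound distinct faces, and by Euler's formula $b$ further cycles complete them to a basis. Each further cycle gives two linear conditions on $p$, which we impose.

On each triangle we now define
\[
w_T(x):=y_T+p_T\,(x-c_T),\qquad\text{so that}\qquad\nabla w_T=p_TI .
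\]
By \eqref{eq:recip} and the definition of $\sigma_e$,
\[
w_T(x)-w_{T'}(x)=f_e\,n_{T,e}+(p_T-p_{T'})(x-x_e).
\]
Let $j_e$ be the maximum of $|w_T-w_{T'}|$ on $e$. Estimates \eqref{eq:jumps} and \eqref{eq:fbound} yield
\begin{equation}\label{eq:je}
\sum_e\mu_e^{-1}j_e^2\lesssim s(p)^2 .
\end{equation}

\medskip\noindent\textbf{A continuous field.}
At each vertex $z$, let $w(z)$ be the value $w_T(z)$ for the first marked triangle. We require the other marked triangles to give the same value. This adds $2(m_z-1)$ conditions at $z$ and brings the total to $2\kappa$. We extend $w$ affinely to each triangle. It depends linearly on $p$.

Let $T\ni z$. Every edge crossed by the path from $T$ to a marked triangle has $\mu_e\le\rho\mu_T$. Therefore
\[
\mu_T^{-1}|w(z)-w_T(z)|^2\lesssim\rho\sum_{e\ni z}\mu_e^{-1}j_e^2 .
\]
Since $w-w_T$ is affine on $T$, we also have $\|\nabla w-p_TI\|_T^2\lesssim\sum_{z\in T}|w(z)-w_T(z)|^2$. We multiply by $\mu_T^{-1}$ and sum over $T$. Then \eqref{eq:je} and \eqref{eq:mean} give \eqref{eq:conj}.
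\end{proof}

\subsection{Control of the dual eigenvalues}\label{sec:control}

We first estimate the interpolation errors caused by the partition of unity.

\begin{lemma}\label{lem:super}
Let Assumption~\ref{as:pou} hold. Let $v\in\U^*$, let $p$ be a discrete pressure, and set $e_v:=\tilde\chi v-I_h(\tilde\chi v)$. On each element $K$ of $\Omega_i$,
\begin{align}
\|\nabla e_v\|_K&\lesssim hg\,\big(\|\eps(v)\|_K+\|gv\|_K\big),\label{eq:s1}\\
\|\eps(I_h(\tilde\chi v))\|_K&\lesssim\|\eps(v)\|_K+\|gv\|_K,\label{eq:s2}\\
\|J_h(\tilde\chi p)-\tilde\chi p\|_K&\lesssim hg\,\|p\|_K .\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
Let $\psi_0$ and $\psi_1$ be the Taylor polynomials of $\tilde\chi$ of degrees $0$ and $1$ at a point of $K$, and let $r$ be as in \eqref{eq:kornK}. The field $\psi_1r+\psi_0(v-r)$ is quadratic. Hence $e_v=f-I_hf$ on $K$, with
\[
f:=(\tilde\chi-\psi_1)\,r+(\tilde\chi-\psi_0)(v-r).
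\]
On $K$ we have $|\tilde\chi-\psi_1|+h|\nabla(\tilde\chi-\psi_1)|\lesssim h^2g^2$ and $|\tilde\chi-\psi_0|+h|\nabla\tilde\chi|\lesssim hg$. Inverse inequalities for $r$, $v-r$ and $I_hf$ give
\[
\|\nabla f\|_K+\|\nabla I_hf\|_K\lesssim hg^2\|r\|_K+g\|v-r\|_K ,
\]
and \eqref{eq:s1} follows from \eqref{eq:kornK}. The product rule, \eqref{eq:s1} and $hg\lesssim1$ give \eqref{eq:s2}. For \eqref{eq:s3}, note that $J_h(\tilde\chi p)-\tilde\chi p$ is unchanged when $\tilde\chi$ is replaced by $\tilde\chi-\psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $p$ be a pressure on $\tilde\Omega_i$ with vector $\bP$. Then $\tilde R_i^T\tilde D_i\bP$ is the vector of $q:=J_h(\tilde\chi p)$, which vanishes outside $\Omega_i$. Let $w$ be given by Lemma~\ref{lem:conj}, and set $E:=\nabla w-pI$. We impose the following linear conditions on $p$:
\begin{itemize}
\item[(C1)] the $2\kappa$ conditions of Lemma~\ref{lem:conj};
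\item[(C2)] in the eigenbasis of \eqref{eq:exch}, the field $w^\perp$ has no component on the $n_A^*(\tau^*)$ selected vectors;
\item[(C3)] $\int q\Div v=0$ for each of the $n_A(\tau)$ selected vectors $v$ of \eqref{eq:primal}.
\end{itemize}

\medskip\noindent\textbf{Use of the exchanged medium.}
Rotating $w$ by $\pi/2$ turns the part $pI$ of its gradient into a skew symmetric matrix. Hence $|\eps(w^\perp)|\le|E|$. By (C2) and \eqref{eq:unselected}, $\|gw\|_{1/\mu}\lesssim\sqrt{\tau^*}\,\|E\|_{1/\mu}$. Moreover $pI=\nabla w-E$, so the inverse inequality gives $hg\|p\|_K\lesssim\|gw\|_K+\|E\|_K$. With (C1) and \eqref{eq:conj}, we obtain
\begin{equation}\label{eq:allp}
\|E\|_{1/\mu}+\|gw\|_{1/\mu}+\|hg\,p\|_{1/\mu}\lesssim\sqrt{\rho\tau^*}\,s(p).
\end{equation}

\medskip\noindent\textbf{Moving the partition of unity.}
Let $v\in\U$ and $\mathcal N(v):=\|\eps(v)\|_\mu+\|gv\|_\mu$. We have
\begin{equation}\label{eq:four}
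\int q\Div v=\int p\Div I_h(\tilde\chi v)+\int p\Div e_v+\int(q-\tilde\chi p)\Div v-\int p\,v\cdot\nabla\tilde\chi .
\end{equation}
Since $I_h(\tilde\chi v)\in\U^0$, the first term is $\lesssim s(p)\,\mathcal N(v)$ in absolute value, by \eqref{eq:s2}. The second and third are $\lesssim\|hg\,p\|_{1/\mu}\,\mathcal N(v)$, by \eqref{eq:s1} and \eqref{eq:s3}. In the last one we substitute $p\,v=(\nabla w)v-Ev$ and integrate by parts:
\begin{equation}\label{eq:parts}
-\int p\,v\cdot\nabla\tilde\chi=\int(w\cdot\nabla\tilde\chi)\Div v+\int w\cdot(\nabla^2\tilde\chi)\,v+\int\nabla\tilde\chi\cdot Ev .
\end{equation}
There is no boundary term, because $v=0$ on $\partial\Omega_i\cap\partial\Omega$ and $\nabla\tilde\chi=0$ on the rest of $\partial\Omega_i$. The only derivative of $v$ in \eqref{eq:parts} is its divergence, so no weighted Korn inequality is needed. By Assumption~\ref{as:pou}, the right hand side is $\lesssim(\|gw\|_{1/\mu}+\|E\|_{1/\mu})\,\mathcal N(v)$ in absolute value. Thus \eqref{eq:allp} and \eqref{eq:four} give
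\begin{equation}\label{eq:bilinear}
\Big|\int q\Div v\Big|\lesssim\sqrt{\rho\tau^*}\,s(p)\,\mathcal N(v)\qquad\forall v\in\U .
\end{equation}

\medskip\noindent\textbf{Use of the original medium.}
Let $v'$ be the part of $v$ on the unselected vectors of \eqref{eq:primal}. By (C3), $\int q\Div v=\int q\Div v'$. By \eqref{eq:unselected} and orthogonality,
$\mathcal N(v')\lesssim\sqrt\tau\,\|\eps(v')\|_\mu\le\sqrt\tau\,\|\eps(v)\|_\mu$. Applying \eqref{eq:bilinear} to $v'$, we get
\[
\Big|\int q\Div v\Big|\lesssim\sqrt{\rho\tau\tau^*}\,s(p)\,\|\eps(v)\|_\mu\qquad\forall v\in\U .
\]
This applies to the restriction to $\Omega_i$ of any field of $\operatorname{Im}R_j^T$. Also, $\|q\|_{1/\lambda}\lesssim\|p\|_{1/\lambda}$ by \eqref{eq:s3}. At most $k_0$ of the forms \eqref{eq:Sj} are nonzero at $q$, so that
\[
(S_1\tilde R_i^T\tilde D_i\bP,\tilde R_i^T\tilde D_i\bP)\lesssim k_0\big(\|p\|_{1/\lambda}^2+\rho\tau\tau^*s(p)^2\big).
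\]
With \eqref{eq:lower}, this is \eqref{eq:local}. Counting the conditions (C1)--(C3) gives \eqref{eq:main}.
\end{proof}

\section{Recap}\label{sec:recap}

\subsection{Setup without the dual eigenvalue problem}

In two dimensions, a pressure coarse space can be built as follows. Steps 1 to 3 are local to each subdomain $\Omega_i$.
\begin{enumerate}
\item Compute the selected vectors of the two sparse problems \eqref{eq:primal} and \eqref{eq:exch}.
\item Write the conditions (C1)--(C3) as $(\mathbf G_{ik},\bP)=0$. The only system to be solved for this is the sparse truss system \eqref{eq:forces}.
\item Set $\tilde W_i:=\operatorname{Span}_k\{\tilde S_i^{-1}\mathbf G_{ik}\}$. Each vector costs one local saddle point solve.
\item Set $\tilde W_0:=\sum_i\tilde R_i^T\tilde D_i\tilde W_i$.
\end{enumerate}
Steps 1 and 2 need not be repeated when $\lambda$ changes.

\subsection{Two-level DD for $S_1$}

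Let the columns of $Z$ be a basis of $\tilde W_0$, and let $\tilde P_0$ be the $S_1$-orthogonal projection on $\tilde W_0$. The two-level preconditioner of \cite{NT} is
\begin{equation}\label{eq:prec}
M_{S_1}^{-1}:=Z(Z^TS_1Z)^{-1}Z^T+(I-\tilde P_0)\Big(\sum_{i=1}^N\tilde R_i^T\tilde D_i\tilde S_i^{-1}\tilde D_i\tilde R_i\Big)(I-\tilde P_0^T).
\end{equation}

\begin{corollary}\label{cor:prec}
Suppose that Assumptions~\ref{as:mesh} and~\ref{as:pou} hold in all subdomains and that all $\tilde S_i$ are invertible, as is the case when $\lambda<\infty$. With the above coarse space, the spectrum of $M_{S_1}^{-1}S_1$ lies in $[1,k_0\theta]$. Each subdomain contributes at most $n_A(\tau)+n_A^*(\tau^*)+2\kappa$ coarse vectors.
\end{corollary}
\begin{proof}
We follow the usual argument for balancing methods, see \cite[Chapter~7]{DJN}. The operator $M_{S_1}^{-1}S_1$ is $S_1$-self-adjoint and is the identity on $\tilde W_0$. Let $\bP$ be $S_1$-orthogonal to $\tilde W_0$, and set $\bP_i:=\tilde S_i^{-1}\tilde D_i\tilde R_iS_1\bP$. Then
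\begin{equation}\label{eq:Sigma}
\Sigma:=(M_{S_1}^{-1}S_1\bP,S_1\bP)=\sum_i(\tilde S_i\bP_i,\bP_i)=\Big(\sum_i\tilde R_i^T\tilde D_i\bP_i,\,S_1\bP\Big).
\end{equation}
For the lower bound, $\|\bP\|_{S_1}^2=\sum_i(\tilde S_i\bP_i,\tilde R_i\bP)\le\Sigma^{1/2}\|\bP\|_{S_1}$.

For the upper bound, orthogonality to $\tilde W_0$ means $(\mathbf G_{ik},\bP_i)=0$, so each $\bP_i$ satisfies \eqref{eq:local}. Each $\tilde R_j$ is nonzero on at most $k_0$ of the vectors $\tilde R_i^T\tilde D_i\bP_i$. Hence
\[
\Big\|\sum_i\tilde R_i^T\tilde D_i\bP_i\Big\|_{S_1}^2\le k_0\sum_i\|\tilde R_i^T\tilde D_i\bP_i\|_{S_1}^2\le k_0\theta\,\Sigma .
\]
The Cauchy--Schwarz inequality in \eqref{eq:Sigma} then gives $\Sigma\le k_0\theta\|\bP\|_{S_1}^2$.
\end{proof}

\section{Steel and rubber examples}\label{sec:ex}

\subsection{Sharpness in two dimensions and failure in three}

Let $\Omega_i=(-1,1)^d$ be an interior subdomain. We assume that $g$ is bounded independently of the mesh. We also assume that $\tilde D_i$ holds the nodal values of a fixed $C^2$ function $\tilde\chi$ that vanishes outside $\Omega_i$ and has $\tilde\chi(0)\ne0$. The compatible box partitions of Remark~\ref{rem:pou}, with $\delta$ fixed, are of this type. In this section, constants depend only on these data and on shape regularity.

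\begin{theorem}\label{th:ex}
Let $d=2$ or $3$. There are $c_0>0$ and $\tau_0\ge1$ with the following property. For every large integer $k$, there are a partition of $\Omega_i$ into two connected polyhedral phases, rubber and steel, an integer $L\ge c_0k^{d-1}$ and a number $\eta_k\ge1$ such that, on every sufficiently fine mesh that resolves the phases:
\begin{itemize}
\item[(a)] If $\mu=1$ in the rubber and $\mu=\eta\ge1$ in the steel, then
\begin{align*}
n_A(\tau_0)&\le6,&n_A^*(\tau_0)&\le L+6&&\text{for }d=2,\\
n_A(\tau_0)&\le12,&n_A^*(\tau_0)&\le12&&\text{for }d=3 .
\end{align*}
\item[(b)] If moreover $\eta\ge\eta_k$ and $\lambda\ge\eta_k$ in $\Omega_i$, then $n_S(c_0k)\ge L$.
\end{itemize}
\end{theorem}

For $d=2$ the interface is a simple polygonal line, so that $\kappa=0$. For large $k$, the two sides of \eqref{eq:main} with $\tau=\tau^*=\tau_0$ then lie between $L$ and $L+12$. In particular the exchanged medium cannot be left out.

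For $d=3$, no function of $n_A(\tau_0)$ and $n_A^*(\tau_0)$ bounds $n_S(\theta)$ at any fixed threshold $\theta$, although the subdomain is a cube and the interface is a Lipschitz surface.

\subsection{The reference cell}

Let $a\le1/16$ and
\[
Y:=(-4,4)^{d-1}\times(-2,8),\qquad Y^-:=Y\cap\{y_d<0\},\qquad Y^+:=Y\cap\{y_d>6\}.
\]
The rubber part $Y_r$ of the cell consists of the base $Y^-$ and of a room $O$ joined to it. The steel part is $Y_s:=Y\setminus\overline{Y_r}$.

For $d=2$ we set $t:=a^2$. The room is a triangle whose tip enters the base:
\[
O:=\{|y_1|<y_2+t<1\},\qquad Y_r:=Y^-\cup O .
\]
For $d=3$ we set $t:=a$ and $O:=(-2,2)^2\times(2,4)$. The set $Y_r$ is the union of $Y^-$, of $O$ and of three thin plates:
\begin{gather*}
F_1:=(1,1+t)\times(-1,0)\times[0,2],\qquad F_2:=(-1-t,-1)\times(-1,0)\times[0,2],\\
F_3:=(-1,1)\times(1,1+t)\times[0,2].
\end{gather*}
The idea is that in the exchanged medium the plates hold the room with a stiffness of order $t$. In the original medium, rubber is squeezed through them with a conductance of order $t^3$ only.

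On a bounded connected Lipschitz domain $D$, with $D_0\subset D$ open and nonempty, we use Korn's inequality in the forms
\begin{equation}\label{eq:korn}
\|v-r_D\|_{H^1(D)}\le c_D\|\eps(v)\|_D,\qquad
\|v\|_D\le c_{D,D_0}\big(\|v\|_{D_0}+\|\eps(v)\|_D\big).
\end{equation}
Here $r_D$ is the $L^2(D)$ projection of $v$ on the rigid motions. The substitution $\hat v(\hat y)=F^Tv(F\hat y)$ gives $\eps(\hat v)=F^T\eps(v)F$. The constants are therefore uniform over affine images of bounded distortion.

\begin{lemma}\label{lem:cell}
The following holds for $v\in H^1(Y)^d$, with hidden constants independent of $a$.
\begin{itemize}
\item[(i)] $\|v\|_{Y_s}\lesssim\|v\|_{Y^+}+\|\eps(v)\|_{Y_s}$.
\item[(ii)] $\|v\|_{Y_r}\lesssim\|v\|_{Y^-}+a^{-1}\|\eps(v)\|_{Y_r}$, for all $v$ if $d=3$, and under one linear condition on $v$ if $d=2$.
\item[(iii)] There are a number $c_a$ and a function $\pi\in C_c^\infty(Y;[0,1])$, equal to $1$ on a ball of $Y_r$ that does not depend on $a$, such that for all $v$,
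\[
\Big|\int_Y\pi\Div v\Big|\lesssim a^{3/2}\|\eps(v)\|_{Y_r}+c_a\|\eps(v)\|_{Y_s}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{The steel part.}
Up to a null set, $Y_s$ is the union of a fixed connected Lipschitz domain containing $Y^+$ and of three parallelepipeds of bounded distortion. Each of these shares a ball of fixed radius with the fixed domain.

For $d=2$, the fixed domain is $(Y\cap\{y_2>0\})\setminus([-1,1]\times[0,1])$. The three others are $(-4,4)\times(1-t,8)$ and $\{0<y_2<2,\ 0<\pm y_1-y_2-t<1\}$. For $d=3$, the fixed domain is the set $Y_s$ obtained for $t=1/2$. The three others are $(1+t,2)\times(-1,0)\times(0,2)$, its mirror image in $y_1=0$, and $(-1,1)\times(1+t,2)\times(0,2)$. Applying \eqref{eq:korn} to each set gives (i).

\medskip\noindent\textbf{The rubber part for $d=2$.}
Let $\gamma:=\|\eps(v)\|_{Y_r}$. The condition is that $r_O$ and $r_{Y^-}$ have the same rotation. Their difference is then a constant vector $\xi$. The room is a translate of a fixed triangle, and $O\cap Y^-$ has area $t^2=a^4$. By \eqref{eq:korn} and the embedding of $H^1$ in $L^4$,
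\[
a|\xi|=\|\xi\|_{L^4(O\cap Y^-)}\le\|v-r_O\|_{L^4(O)}+\|v-r_{Y^-}\|_{L^4(Y^-)}\lesssim\gamma .
\]
Writing $v=(v-r_O)+\xi+r_{Y^-}$ on $O$ gives (ii).

\medskip\noindent\textbf{The rubber part for $d=3$.}
Since $\|r_{Y^-}\|_Y\lesssim\|v\|_{Y^-}$, we may subtract $r_{Y^-}$ and assume $\|v\|_{Y^-}\lesssim\gamma$. Prolong $F_1$ to $F_1':=(1,1+t)\times(-1,0)\times(-2,4)\subset Y_r$. The substitution $y_1=1+t\hat y_1$, $\hat v=(tv_1,v_2,v_3)$ maps $F_1'$ to a fixed box, with $|\eps(\hat v)|\le|\eps(v)|$. We apply \eqref{eq:korn} on this box, with $D_0$ its part below $y_3=0$, and obtain
\[
\|(tv_1,v_2,v_3)\|_{F_1'}\lesssim\gamma .
\]
In particular $\|v\|_{F_1}\lesssim\gamma/a$. Let $r:=r_O$. Since $\|v-r\|_O\lesssim\gamma$, we also have $\|(r_2,r_3)\|_{F_1'\cap O}\lesssim\gamma$. As $r$ is affine, the $L^2$ norm of $(r_2,r_3)$ on the midplane of $F_1'\cap O$ is $\lesssim t^{-1/2}\gamma$. The same estimates hold for $F_2$, and for $F_3$ with the indices $1$ and $2$ swapped.

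These three midplane norms control $r$, uniformly for $t\in[0,1/2]$ by compactness. Indeed, if $r_2$ and $r_3$ vanish on open pieces of two distinct planes $y_1=\mathrm{const}$, they vanish everywhere. Then $r_1$ is constant because $\nabla r$ is skew symmetric, and the third plate forces $r_1=0$. Hence $\|v\|_O\lesssim t^{-1/2}\gamma\le\gamma/a$, and (ii) follows.

\medskip\noindent\textbf{The pressure of a room.}
Let $\phi$ be smooth and nondecreasing from $0$ to $1$. For $d=2$, we take $\phi'$ supported in $(0,t)$ with $\phi'\lesssim1/t$. For $d=3$, we take a fixed $\phi$ with $\phi'$ supported in $(0,2)$. Let $\pi$ be $\phi(y_d)$ times a cutoff function of $C_c^\infty(Y;[0,1])$ equal to $1$ near the room and the plates. Then $\pi=\phi(y_d)$ on $Y_r$.

Consider first $u\in H^1(Y)^d$ with $u=0$ on $Y_s$. Then $\int_Y\pi\Div u=-\int_{Y_r}\phi'u_d$. For $d=2$, we apply \eqref{eq:korn} after rescaling to $D=(-3t,3t)\times(0,t)$, with $D_0$ its steel part. This gives $\|u\|_D\lesssim t\|\eps(u)\|_D$, so the integral is $\lesssim t\|\eps(u)\|_{Y_r}$ in absolute value.

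For $d=3$, let $\zeta:=y_1-1-t/2$ on $F_1$. The field $u$ vanishes on the faces $\zeta=\pm t/2$. Three integrations by parts give
\[
\int_{F_1}\phi'u_3=-\int_{F_1}\zeta\,\phi'\big(2\eps_{13}(u)-\partial_3u_1\big)
=-2\int_{F_1}\zeta\,\phi'\eps_{13}(u)+\frac12\int_{F_1}\zeta^2\phi''\eps_{11}(u).
\]
This is $\lesssim t^{3/2}\|\eps(u)\|_{F_1}$ in absolute value, and the other plates are treated alike. In both dimensions we have shown
\begin{equation}\label{eq:neck}
\Big|\int_Y\pi\Div u\Big|\lesssim a^{3/2}\|\eps(u)\|_{Y_r}.
\end{equation}
For general $v$, recall that $Y_s$ is a connected Lipschitz domain. We extend $v-r_{Y_s}$ from $Y_s$ to a field $\tilde v$ with $\|\tilde v\|_{H^1(Y)}\le c_a\|\eps(v)\|_{Y_s}$. Applying \eqref{eq:neck} to $u:=v-r_{Y_s}-\tilde v$ proves (iii).
\end{proof}

\subsection{Eigenvalue counts}

\begin{proof}[Proof of Theorem~\ref{th:ex}]
Let $k\ge4$ and $a:=1/(4k)$. We tile the slab $(-1,1)^{d-1}\times(-2a,8a)$ with $k^{d-1}$ cells $x_j+aY$. The function $\tilde\chi$ is not constant on $\Omega_i\cap\{x_d=0\}$. Hence there are a unit vector $\xi$ and a ball centered on this set in which $\xi\cdot\nabla\tilde\chi\gtrsim1$. For large $k$ this ball contains $L\gtrsim k^{d-1}$ cells, numbered $1\le j\le L$. The rubber is the union of $\Omega_i\cap\{x_d<0\}$ and of the sets $x_j+aY_r$ for $j\le L$. The rest of $\Omega_i$ is steel.

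\medskip\noindent\textbf{Primal counts.}
Let $v$ be $L^2$-orthogonal to the rigid motions on each of the boxes $\Omega_i\cap\{x_d<0\}$ and $\Omega_i\cap\{x_d>6a\}$. These are $6$ conditions for $d=2$ and $12$ for $d=3$. By \eqref{eq:korn}, $\|v\|\lesssim\|\eps(v)\|$ on each of the two boxes.

Rescaling to a cell multiplies the strain terms in (i) and (ii) by $a$. Estimate (i) also holds in the cells without a room. Summing over the cells gives
\begin{equation}\label{eq:phases}
\|v\|_{\rm steel}\lesssim\|\eps(v)\|_{\rm steel},\qquad\|v\|_{\rm rubber}\lesssim\|\eps(v)\|_{\rm rubber}.
\end{equation}
For $d=2$, the second estimate needs $L$ more conditions. By Lemma~\ref{lem:primal}, \eqref{eq:phases} bounds the first form in \eqref{eq:primal} by $\tau_0$ times the second, and likewise in \eqref{eq:exch}, with $\tau_0$ independent of $k$ and $\eta$.

For $d=2$ and the weight $\mu$, the $L$ conditions can be dropped. Indeed, \eqref{eq:korn} on the whole square gives $\|v\|_{\rm rubber}\lesssim\|\eps(v)\|_{\Omega_i}\le\|\eps(v)\|_\mu$. This proves (a).

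\medskip\noindent\textbf{Dual count.}
Fix a nonzero smooth function $\beta\ge0$ with compact support in the ball of (iii). For $\alpha\in\R^L$, set
\[
p(x):=\sum_{j=1}^L\alpha_j\,\pi\Big(\frac{x-x_j}a\Big),\qquad
v_\alpha(x):=\sum_{j=1}^L\alpha_j\,\beta\Big(\frac{x-x_j}a\Big)\,\xi .
\]
Take $\eta_k:=a^{-3}\max(1,c_a^2)$. The cells are disjoint, so (iii) gives after rescaling
\[
\Big|\int p\Div v\Big|\lesssim a^{(d+3)/2}|\alpha|\,\|\eps(v)\|_\mu\quad\forall v\in H^1(\Omega_i)^d,
\qquad\|p\|_{1/\lambda}^2\lesssim a^{d+3}|\alpha|^2 .
\]
On the other hand, $v_\alpha$ is supported in the rubber, and $p=\alpha_j$ on the support of its $j$-th term. Integrating by parts, we find
\[
-\int\tilde\chi\,p\Div v_\alpha\gtrsim a^d|\alpha|^2,\qquad\|\eps(v_\alpha)\|_\mu^2\lesssim a^{d-2}|\alpha|^2 .
\]

Fix $k$ and refine the mesh. Then $J_hp\to p$ and $J_h(\tilde\chi p)\to\tilde\chi p$ in $L^2$, and $I_hv_\alpha\to v_\alpha$ in $H^1$, uniformly for $|\alpha|=1$. On fine meshes the pressures are supported in $\overline\Omega_i$, and $I_hv_\alpha$ is supported in the rubber. Since $\mu,\lambda\ge1$ in $\Omega_i$, the four estimates hold for the interpolants on all fine enough meshes, uniformly in $\eta$ and $\lambda$.

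Let $\bP$ be the vector of $J_hp$. By \eqref{eq:Sj} and $S_1\ge\tilde R_i^T\tilde S_i\tilde R_i$,
\[
(\tilde S_i\bP,\bP)\lesssim a^{d+3}|\alpha|^2,\qquad
(S_1\tilde R_i^T\tilde D_i\bP,\tilde R_i^T\tilde D_i\bP)\gtrsim a^{d+2}|\alpha|^2 .
\]
These vectors form a space of dimension $L$, and $1/a=4k$. This proves (b).
\end{proof}

\begin{remark}
No other choice of coarse space in \eqref{eq:prec} avoids the dimension $L$. Let $\lambda<\infty$ in (b). The $S_1$-self-adjoint matrix $\tilde R_i^T\tilde D_i\tilde S_i^{-1}\tilde D_i\tilde R_iS_1$ has the same nonzero eigenvalues as \eqref{eq:dual}. If $\dim\tilde W_0<L$, the span of its eigenvectors with eigenvalue above $c_0k$ contains a nonzero vector that is $S_1$-orthogonal to $\tilde W_0$. By \eqref{eq:Sigma}, $M_{S_1}^{-1}S_1$ then has an eigenvalue above $c_0k$.
\end{remark}

\section{Conclusion and outlook}

For the plane Dirichlet problem, under Assumptions~\ref{as:mesh} and~\ref{as:pou}, the pressure coarse space of \cite{NT} is controlled by the displacement coarse spaces for $\mu$ and $1/\mu$, up to holes and point contacts. Estimates of these two compressible problems therefore carry over to the mixed problem, uniformly in $\lambda$, and the dual eigenvalue problem can be dispensed with. In three dimensions, the dual problem can have arbitrarily many large eigenvalues while both displacement problems have at most $12$.

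Several points are left open. We have not treated subdomains that touch a traction free boundary. We have not decided whether the terms $n_A(\tau)$ and $2\kappa$, or the product of the two thresholds, can be improved. The constant $c$ has not been evaluated, and the construction of \S~\ref{sec:recap} has not been tested numerically. Finally, it would be useful to find a sparse positive semidefinite eigenvalue problem that plays the role of \eqref{eq:exch} in three dimensions.

\end{document}
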